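# Average Consensus on Bounded Values with Optimal Byzantine Resilience and Statistical Privacy Against Any Number of Curious Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** State decomposition reaches the exact average while protecting every node that has one non-colluding neighbor, but a single node that departs from the protocol can dictate the outcome. We show that the same neighbor condition suffices in the presence of up to $t$ Byzantine nodes. We assume a synchronous network of $M$ nodes with known topology, a random key on each link, real initial values in a known interval, and a set of corrupted nodes fixed in advance. The adversary has unlimited computing power, hears all links, controls the Byzantine nodes, and reads the secrets of any number of further curious nodes. Suppose that $M\ge 3t+1$ and that no $2t$ nodes disconnect the network. Then the proposed protocol never aborts, and it reaches the exact average almost surely if nobody deviates. Except with a prescribed probability $\epsilon$, the Byzantine nodes move the limit no further than they could by misreporting their own values. Up to statistical distance $\epsilon$, the adversary learns only the sum over each group of honest nodes connected by keys it does not know. For $M\ge3$, the graph condition is necessary even without privacy. Apart from one real broadcast per node, accuracy $\delta$ costs a number of bits polynomial in $M$, $1/\delta$ and $\log(1/\epsilon)$.

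## I. Introduction

Average consensus lets a network fuse measurements, share load or form a joint opinion without a coordinator. Its usual implementation exposes participants to two risks. Neighbors see values that may be confidential, and a faulty or hostile node can corrupt the common result.

The first risk is well understood when all nodes follow the protocol. Differential privacy protects initial values at the expense of accuracy [1]. Correlated noise restores accuracy, but fails when the adversary hears a node's entire neighborhood [2]. Wang's state decomposition [3] needs only one non-colluding neighbor or, against an eavesdropper, one secret coupling weight. For bounded values, Gupta, Katz and Chopra [4] showed that modular masks reveal to a coalition of any size only the sums over the connected groups of remaining nodes. Every exact protocol reveals these sums [5, Prop. 1]. Neither [3] nor [4] limits the damage done by a deviating node.

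Known remedies for the second risk give up part of this guarantee. Byzantine agreement [6] offers no privacy. Differentially private resilient consensus [7] does not preserve the average. General unconditionally secure computation needs an honest majority, with merely curious nodes counted among the corrupted [8]–[10]. Verifiable averaging based on commitments and zero-knowledge proofs rests on computational assumptions [11], [12]. The voting protocols of [13], [14] are unconditionally private against any coalition, but they use a complete network with simultaneous broadcast, and one cheater can force an abort.

The closest ideas come from anonymous communication. Chaum [15] introduced slot reservation, traps, and the removal of disputed keys, which were developed further in [16]. Pfitzmann and Waidner [17] obtained unconditional fault-tolerant anonymous broadcast and elections, building on the signatures of Chaum and Roijakkers [18]. We borrow these ideas, including the use of anonymous tokens with graded acceptance. Traps, however, protect only nodes whose traps stay secret. To our knowledge, these works give no guarantee for a node that follows the protocol while its memory is read by the adversary.

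In this paper we keep the optimal leakage of [4], up to an arbitrarily small statistical error, while tolerating $t$ Byzantine nodes without abort. For bounded values in a known synchronous network of at least three nodes, this is achieved on exactly the graphs where such resilience is possible with no privacy at all. The error in the average is bounded in terms of the number of nodes that *deviate*, however many others share their secrets with them. We know of no earlier unconditional result of this kind, even for complete graphs.

The protocol does not try to identify a cheater. After each disruption it discards a link, and with high probability the adversary already knew that link's key. A node whose data are altered while its traps are spared concludes that its secrets have leaked, and from then on contributes its value openly.

## II. Background

### A. Average Consensus

The network is a connected undirected graph $G=(V,E)$ with $V=\{1,\dots,M\}$, known to all nodes. Communication proceeds in synchronous rounds, and links deliver messages unchanged. Node $i$ holds $x_i\in[0,1]$; any other known interval can be rescaled. Some bound is needed, since otherwise one misreported value moves the average arbitrarily. We write $x_S=\sum_{i\in S}x_i$ and $\bar x=x_V/M$.

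The two ends of each link share a *key*, a sequence of independent uniform random symbols. It plays the role of the secret coupling weight in [3].

### B. Attack Model

An attack is given by sets $B\subseteq C\subseteq V$ with $|B|\le t$, and a set $F\subseteq E$ containing all links that touch $C$. These sets are fixed in advance and unknown to the protocol. A single adversary with unlimited computing power:

- hears every message and knows the keys of the links in $F$;
- sees the initial values and random choices of all nodes in $C$;
- chooses the messages of the *Byzantine* nodes $B$, after hearing the other messages of the same round.

Its *view* consists of all this information and its own randomness. There is no bound on $|C|$ or $|F|$.

Nodes outside $B$ follow the protocol and are called *regular*. Nodes outside $C$ are *honest*, and nodes in $C\setminus B$ are *curious*. Links outside $F$ are *secret*. A *cluster* is a connected component of the graph formed by the honest nodes and the secret links.

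Byzantine nodes can always run a protocol with false values in $[0,1]$. The best possible guarantee is therefore a result in

$$
I_B=\left[\frac{x_{V\setminus B}}{M},\ \frac{x_{V\setminus B}+|B|}{M}\right]. \tag{1}
$$

This interval counts the true values of the curious nodes, and $I_\emptyset=\{\bar x\}$.

**Assumption 1.** $M\ge3t+1$, and no set of at most $2t$ nodes disconnects $G$.

Under Assumption 1 there is a deterministic *broadcast* routine of fixed duration [6]. All regular nodes obtain the same value, and this is the sender's value if the sender is regular. The routine only copies and compares values, so these may be real. A bit can be broadcast at cost polynomial in $M$ by running [19] over $2t+1$ disjoint paths. No secrecy is involved. Below, all communication is by broadcast, and a missing or ill-typed value is replaced by a fixed default.

## III. Resilient Privacy-Preserving Approach

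The nodes maintain a public *working graph* $W$, initially $G$. A link deleted from $W$ no longer supplies masks, but it still relays broadcasts.

*Masking Mechanism:* Let $P$ be a component of $W$ and let $\Gamma$ be a finite abelian group or a circle. In an *exchange*, each $i\in P$ has a *contribution* $a_i\in\Gamma$ and broadcasts

$$
w_i=a_i+\sum_{j:\,ij\in W}r_{ij}. \tag{2}
$$

The masks $r_{ij}=-r_{ji}$ are fresh uniform elements of $\Gamma$ taken from the keys, as in [4], [15]. The *total* is $\sum_{i\in P}w_i$.

To *open* an exchange, all nodes of $P$ broadcast its masks. Any link whose ends contradict each other is deleted. If there is no such link, the contributions are recomputed from (2). They then add up to the total, and they are correct for all regular nodes. To *isolate* a node is to delete all its links from $W$.

Fix $\epsilon\in(0,1)$. The protocol proceeds in stages, and stage $n\ge1$ uses

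$$
\begin{gathered}
\delta=2^{-n},\qquad \sigma=n+\lceil\ln(14M^3/\epsilon)\rceil,\qquad \lambda=4\sigma/\delta^2,\qquad \Lambda=(1+2\delta)\lambda,\\
K=32M^2\sigma,\qquad L=3MK,\qquad N=5M^2\Lambda K.
\end{gathered} \tag{3}
$$

Let $q$ be the least prime above $e^\sigma N^2$. A node *posts* a multiset $S$ of elements of $\mathbb F_q$ by contributing

$$
\Big(|S|,\ \sum_{s\in S}s,\ \dots,\ \sum_{s\in S}s^N\Big)\in\mathbb F_q^{N+1}
$$

to an exchange, as in [20]. This encoding turns multiset unions into sums. By Newton's identities it is injective on multisets of size at most $N$.

*Ticket Mechanism:* A *run* on a component $P$ with $m=|P|\ge2$ has the following steps. All random choices are fresh and independent. The run *fails* and ends as soon as links are deleted. Ties go to the smallest index.

1. **Reserve.** Node $i$ creates $\mathrm{Poisson}(\lambda)$ *carriers* and $\mathrm{Poisson}(\delta\lambda)$ *decoys*, together called its *tickets*. Each ticket has a uniform *label* in $\mathbb F_q$ and a bit. The bit is 1 with probability $x_i$ for a carrier and $1/2$ for a decoy. The nodes post their labels. The total must encode a multiset $T$ with $|T|\le m\Lambda$; otherwise go to Step 3. A label occurring exactly once in $T$ is *live*.

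2. **Sign.** There is one exchange for each live label $\ell$. In it, every node posts $K$ uniform elements of $\mathbb F_q$, its *chaff* for $\ell$. For each of its tickets with label $\ell$, it includes $L$ more uniform elements, the *signature* of that ticket. Chaff and signature elements are called *tokens*. The total must encode a multiset $T_\ell$ of size $mK+L$.

3. **Check.** If all totals have the required form, a node *objects* when one of its labels is missing from $T$ or one of its tokens is missing from the corresponding $T_\ell$. If a total is malformed or some node objects, all exchanges of the run are opened. Node $i$ is *legal* if it posted a multiset $S_i$ of at most $\Lambda$ labels and, for each live $\ell$, exactly $K+L$ tokens if $\ell\in S_i$ and $K$ tokens otherwise. An illegal node is isolated. If all nodes are legal, an objector is isolated.

4. **Send.** For each live $\ell$ there is an exchange in $\mathbb Z_2$, with total $y_\ell$. Each node contributes the sum of the bits of its tickets labeled $\ell$. A ticket with live label $\ell$ is *altered* if its bit differs from $y_\ell$.

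5. **Flag.** A node with an altered decoy broadcasts "complain". A node with no altered decoy but more than $\delta\lambda$ altered tickets broadcasts "withdraw". If there is no flag, the run *succeeds* with value $s_P=Y/\lambda$, where
$$
Y=\#\{\ell\text{ live}:y_\ell=1\}+\#\{\text{distinct labels repeated in }T\}.
$$
Otherwise only the first flagging node $c$ is served. If it withdraws, it is isolated.

6. **Claim.** The complaining node $c$ broadcasts the label $\ell$ and the signature $J$ of an altered decoy. It is isolated unless $\ell$ is live and $J$ consists of $L$ distinct elements of $T_\ell$. Every other node $i$ broadcasts the number $D_i$ of its chaff tokens for $\ell$ that lie in $J$. We set $D_c=0$. Every link $ij$ of $W$ within $P$ with $|D_i-D_j|\ge K/(4M)$ is deleted.

7. **Trace.** The exchange of Step 4 for $\ell$ is opened. A node other than $c$ with a nonzero contribution is isolated. If there is none, $c$ is isolated.

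If all nodes are legal in Step 3, then $T$ is the union of the $S_i$ and each live label has exactly one holder. All totals are then well formed and nothing posted is missing. So an objector exists, and it is Byzantine. It follows that every run either succeeds or deletes a link.

*Update Mechanism:* Stage 0 is one exchange on $V$ in the circle $\mathbb R/(M+1)\mathbb Z$, with $a_i=x_i$. If its total is represented by $s\in[0,M+1)$, every node sets $z[0]=\min\{s/M,1\}$ and $Z_0=[0,1]$.

In stage $n\ge1$, the nodes repeatedly take the first component $P$ of $W$ that has no value in this stage. If $|P|\ge2$, they perform a run on it. If $P=\{i\}$, node $i$ broadcasts $s_P=\delta\lfloor x_i/\delta\rfloor\in[0,1]$. When all components have values, let

$$
Q_n=\Big[\frac1M\sum_Ps_P-4\delta,\ \ \frac1M\sum_Ps_P+4\delta\Big].
$$

If $z[0]\in Q_n$, set $Z_n=Q_n$. Otherwise, let $Z_n$ be the set of points of $Z_{n-1}$ nearest to $Q_n$, which is their intersection or a single endpoint. The new state $z[n]$ is the point of $Z_n$ nearest to $z[0]$.

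**Remark 1.** A stage contains at most $|E|+M\le M^2$ runs. By (3), stages $1,\dots,n$ together use a number of message bits and key bits polynomial in $M$, $2^n$ and $\log(1/\epsilon)$.

We establish convergence first and privacy afterwards.

**Theorem 1.** Under Assumption 1 and any attack as in Section II-B, all regular nodes hold the same state $z[n]$, and $z[n]$ converges. Moreover:

(a) With probability at least $1-\epsilon$, $\operatorname{dist}(z[n],I_B)\le2^{3-n}$ for all $n\ge1$, so the limit lies in $I_B$.

(b) If $B=\emptyset$, then almost surely $z[n]=\bar x$ for all large $n$. With probability at least $1-\epsilon$ this holds for all $n\ge0$.

*Proof:* The states are functions of broadcast values, so they agree.

Call a run *typical* if:

- every regular node $i\in P$ has at most $\Lambda$ tickets, at least $\lambda(x_i-\delta)$ carriers with bit 1, and at least $\lambda(1-x_i-\delta)$ carriers with bit 0;
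- all labels and tokens drawn by regular nodes are distinct.

The three counts are Poisson with means $(1+\delta)\lambda$, $\lambda x_i$ and $\lambda(1-x_i)$. For a Poisson variable of mean $\mu$, each tail at distance $u$ is at most $\exp(-u^2/(2(\mu+u)))$. Here $u=\delta\lambda$ and $\mu+u\le2\lambda$, so each tail is at most $e^{-\sigma}$. If the counts are within bounds, the regular nodes draw at most $M\Lambda(1+MK+L)\le N$ labels and tokens. Two of these coincide with probability at most $N^2/q\le e^{-\sigma}$. Hence, given any past,

$$
\Pr(\text{the run is not typical})\le4Me^{-\sigma}. \tag{4}
$$

Consider a typical successful run and put $R=P\setminus B$. The tickets of $R$ have distinct labels, all present in $T$, and at most $|R|\delta\lambda$ of them are altered. A repeated label adds 1 to $Y$ and at least 1 to $|T|-Y$. A live label adds $y_\ell$ to $Y$ and $1-y_\ell$ to $|T|-Y$. Therefore

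$$
Y\ge\lambda(x_R-2|R|\delta),\qquad |T|-Y\ge\lambda(|R|-x_R-2|R|\delta).
$$

Since $|T|\le m(1+2\delta)\lambda$, we obtain

$$
x_R-2m\delta\ \le\ s_P\ \le\ x_R+|P\cap B|+4m\delta. \tag{5}
$$

This also holds when $P$ is a single node. Summing (5) over the components shows that $Q_n$ meets $I_B$ whenever all runs of stage $n$ are typical. By (3), (4) and Remark 1,

$$
\Pr(Q_n\cap I_B=\emptyset)\le4M^3e^{-\sigma}\le\epsilon e^{-n}. \tag{6}
$$

For $n\ge1$, the interval $Z_n$ has length at most $2^{3-n}$. If $z[0]\in Q_n$ for only finitely many $n$, the $Z_n$ are eventually nested, and $z[n]$ converges. Otherwise, for large $n$, $Z_n\subseteq Q_k$ for the latest $k\le n$ with $z[0]\in Q_k$, and so $z[n]\to z[0]$.

By (6), with probability at least $1-\epsilon$ every $Q_n$ meets $I_B$. We show by induction that every $Z_n$ then meets $I_B$. This is clear for $Z_0$ and when $Z_n=Q_n$. If $Z_n=Z_{n-1}\cap Q_n$, it holds because three pairwise intersecting intervals have a common point. If $Z_{n-1}$ and $Q_n$ are disjoint, $I_B$ contains the closed gap between them, and hence contains $Z_n$. This proves (a).

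If $B=\emptyset$, then $z[0]=\bar x$, and $z[n]=\bar x$ whenever $\bar x\in Q_n$. Part (b) follows from (6) and the Borel–Cantelli lemma. ∎

**Remark 2.** No secrecy was used in this proof. Theorem 1 holds even when $C=V$.

We now turn to privacy.

**Definition 1.** A protocol is *$\epsilon$-private* if the following holds for every attack. Whenever two vectors of initial values agree on $C$ and have the same sum on each cluster, the laws of the adversary's view of the entire execution are within total variation distance $\epsilon$.

The argument in [3] shows that different initial values *can* produce the same view. Definition 1 asks that they do so with nearly the same probabilities. The next lemma is the standard property of masks [4], [15], extended to openings.

**Lemma 1.** As long as no secret link has been deleted, we may assume that an exchange gives the adversary only the sum of the contributions of each cluster. We may also assume that opening it gives only the individual contributions to that exchange.

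*Proof:* Fix the contributions and the masks on $F$. A cluster $H\subseteq P$ is connected by secret links of $W$. The map from its secret masks to their sums at the nodes is a homomorphism into $\{u\in\Gamma^H:\sum_iu_i=0\}$. It is onto, as one sees by solving along a spanning tree. So $(w_i)_{i\in H}$ is uniform subject to its sum, independently for different clusters. That sum is determined by $\sum_{i\in H}a_i$ and the masks on $F$. The adversary can therefore sample these broadcasts itself.

Given also the individual contributions, the secret masks are uniform on the solutions of (2). They are used nowhere else, so the adversary can sample them at the time of opening. It can also compute the internal messages of the broadcast routine from the values being broadcast and its own actions. ∎

**Theorem 2.** Under Assumption 1, the protocol is $\epsilon$-private against the attacks of Section II-B, with at most $t$ Byzantine nodes and any number of curious nodes.

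*Proof:* Define a *censored* execution by two changes. Honest nodes never withdraw. Also, the execution halts just before either of the following would happen:

- a secret link is deleted;
- Step 7 opens a label belonging to an honest ticket that is not a decoy of $c$.

We show that the law of the censored view depends on the honest values only through the cluster sums. We then show that the real and censored executions differ with probability at most $\epsilon/2$. The triangle inequality gives the theorem.

*Part 1: the censored view.* No secret link is deleted, so Lemma 1 applies and each cluster lies inside one component of $W$. Stage 0 reveals only cluster sums. An honest node that forms a component by itself is a cluster, so its broadcast is a function of a cluster sum. Since runs use fresh randomness, it remains to consider one run, given the past.

Let $H\subseteq P$ be a cluster and put $h=|H|(1+\delta)$. By the superposition property of Poisson variables, its tickets can be generated as follows. Draw $\mathrm{Poisson}(h\lambda)$ tickets with uniform labels. Independently give each a *type* (holder, kind, bit), with probabilities

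$$
\begin{gathered}
\Pr(i,\text{carrier},1)=\frac{x_i}{h},\qquad \Pr(i,\text{carrier},0)=\frac{1-x_i}{h},\\
\Pr(i,\text{decoy},0)=\Pr(i,\text{decoy},1)=\frac{\delta}{2h}.
\end{gathered} \tag{7}
$$

The holder alone is uniform on $H$. The *reduced type*, obtained by erasing the holder of a carrier, has a law that depends on the initial values only through $x_H$.

The cluster sums of contributions in Steps 1 and 2 do not involve the types. Neither does the event that Step 3 opens the exchanges. Indeed, if a total is malformed or an honest label or token is missing, they are opened regardless of who holds it. Otherwise no honest node objects, and the remaining nodes act on information that does not involve the types.

If Step 3 opens the exchanges, the objections and the opened contributions depend on the types only through the holders. The run then ends, and the bits are never used.

If it does not, the rest of the censored run uses only the reduced types. The cluster sums in Step 4 are determined by labels and bits. Honest flags and claims concern only decoys, and the counts $D_i$ concern only chaff. The halting rule is determined by the reduced types and the broadcasts. If Step 7 takes place, each honest contribution in it is zero or is determined by decoys of $c$.

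In both cases the law of the run's view depends on the honest values only through the cluster sums. By induction this holds for every finite part of the view, and hence for the whole view.

*Part 2: the probability of a difference.* Consider a run before which the two executions coincide. Besides (4), we bound two events.

The first is that an honest node would withdraw. Condition on the view through Step 4 and on the labels and bits of each cluster's tickets. This fixes which tickets are altered. Nothing so far depends on their holders or kinds. Condition also on the holders. By (7), each ticket is then independently a decoy with probability at least

$$
\frac{\delta/2}{1+\delta/2}\ge\frac\delta4.
$$

A node withdraws only if more than $\delta\lambda$ of its tickets are altered and none of them is a decoy. Thus

$$
\Pr(\text{an honest node would withdraw})\le M(1-\delta/4)^{\delta\lambda}\le Me^{-\sigma}. \tag{8}
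$$

The second event concerns a well-formed claim $(\ell,J)$ by a node $c\in C$. For a cluster $H\subseteq P$, let $\theta_H$ be the fraction of its tokens for $\ell$ that lie in $J$. Condition on the view up to the claim, on the labels and types, and on each cluster's multiset of tokens for every live label. None of this depends on how those multisets split into chaff and signatures, because no honest node has objected and no honest signature has been revealed in this run. The tokens are independent and identically distributed. So the chaff of $i\in H$ is a uniform sample of size $K$, without replacement, from the tokens of $H$ for $\ell$.

Hoeffding's inequality for such samples [21] gives $\Pr(|D_i/K-\theta_H|\ge\eta)\le2e^{-2K\eta^2}$. Hence, except with probability $2Me^{-\sigma}$,

$$
|D_i/K-\theta_H|<\frac1{8M}\qquad\text{for all clusters }H\subseteq P\text{ and all }i\in H. \tag{9}
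$$

Suppose now that the run is typical, that no honest node would withdraw, and that (9) holds if it applies. We check that the run does not halt. The ends of a secret link never contradict each other in an opening, and isolating a node of $C$ deletes no secret link. In Step 3, honest nodes are legal, and an objector is isolated only when it is Byzantine. Two cases remain.

*Case 1: $c$ is honest.* Its claim is well formed. Since the tokens are distinct, $D_i=0$ for every honest $i$, so Step 6 deletes no secret link. The decoy of $c$ is the only honest ticket labeled $\ell$, so Step 7 is permitted. Its bit differs from $y_\ell$. Hence, if the masks are consistent, some other node has a nonzero contribution, and every such node lies in $C$.

*Case 2: $c\in C$.* A malformed claim only isolates $c$, so let the claim be well formed. By (9), the counts at the ends of a secret link differ by less than $K/(4M)$, so Step 6 deletes no secret link.

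Suppose a ticket of some cluster $H$ has label $\ell$. The tokens of $H$ for $\ell$ are then at least $L=3MK$ distinct elements of $T_\ell$. The set $J$ also consists of $3MK$ distinct elements of $T_\ell$, and $|T_\ell|\le4MK$. The two sets therefore share at least $2MK$ elements, which gives $\theta_H\ge1/2$. By (9), $D_i>K/4$ for $i\in H$. But $D_c=0$, and $c$ is joined to $i$ in $W$ by a path of fewer than $M$ links. Some link of this path is deleted in Step 6, and Step 7 is not reached.

So Step 7 occurs only when no honest ticket has label $\ell$. All honest contributions are then zero, and any node isolated lies in $C$.

By (4), (8) and (9), the two executions first differ in a given run with probability at most $7Me^{-\sigma}$. Summing over at most $M^2$ runs per stage and using (3), they differ with probability at most $\sum_{n\ge1}(\epsilon/2)e^{-n}\le\epsilon/2$. ∎

**Remark 3.** Suppose an honest node $j$ has one honest neighbor $k$, and the adversary does not know the key of their link. Replacing $(x_j,x_k)$ by any pair in $[0,1]^2$ with the same sum changes the law of the view by at most $\epsilon$. The topological hypotheses of Theorems 2 and 3 of [3] thus remain sufficient when curious nodes, an eavesdropper and $t$ Byzantine nodes act together.

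**Remark 4.** Assumption 1 and the bound $|B|\le t$ were used only to implement broadcast. If the medium supplies reliable broadcast, Theorems 1 and 2 hold on every connected graph for any number of Byzantine nodes.

Without such a medium, neither restriction can be dropped. Call a protocol *$(t,\epsilon)$-resilient* if, under every attack with $|B|\le t$, the regular nodes converge to a common limit in $I_B$ with probability at least $1-\epsilon$. The next two proofs use the simulation technique of Fischer, Lynch and Merritt [22]. The first is their argument adapted to (1).

**Theorem 3.** Let $M\ge3$, $t\ge1$ and $\epsilon<1/4$. If a $(t,\epsilon)$-resilient protocol exists on $G$, private or not, then Assumption 1 holds.

*Proof:* If $M\le3t$, partition $V$ into nonempty sets $X,Y,S$ of size at most $t$, with $S$ the smallest. If $M>3t$ and at most $2t$ nodes disconnect $G$, write $V=X\cup Y\cup S\cup S'$ as a partition with $X,Y,S$ nonempty, $|S|,|S'|\le t$, and no link between $X$ and $Y$. In both cases $|S|\le M/3$.

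Take two copies of $G$, indexed 0 and 1, and reconnect every link between $S$ and $Y$ so that it joins the two copies. Run the protocol with all initial values equal to $b$ in copy $b$.

Copy $b$ of $V\setminus S$ behaves like the regular nodes of $G$ when $S$ is Byzantine and simulates the rest of the doubled network. So the limit on $X_0$ is at most $1/3$ and the limit on $Y_1$ is at least $2/3$, each with probability at least $1-\epsilon$.

In the first case, $X_0\cup S_0$ and $S_0\cup Y_1$ behave like the regular nodes when $Y$ and $X$, respectively, are Byzantine. In the second case, $X_0\cup S_0\cup Y_1$ behaves like the regular nodes when $S'$ is Byzantine. The two limits therefore agree with probability at least $1-2\epsilon$. This is impossible for $\epsilon<1/4$. ∎

**Theorem 4.** Let Assumption 1 hold with $t\ge1$, and let $\epsilon<1/6$. No $(1,\epsilon)$-resilient protocol on $G$ is also $\epsilon$-private against attacks in which an unlimited number of nodes deviate.

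*Proof:* Here $M\ge4$ and all degrees are at least 3. Choose a link $uv$, a neighbor $u'\ne v$ of $u$, a neighbor $v'\ne u$ of $v$, and a node $w\notin\{u',u,v\}$. Form an auxiliary network from $G-v$, the node $v$ and a second copy $v''$ of $v'$, adding the links $uv$ and $vv''$. All other links that these nodes expect are silent. Give the value 0 to every node off the path $u',u,v,v''$.

The nodes of $G-v$ behave as they do in $G$ when $v$ alone is Byzantine and simulates $v''$. If the values on the path are $(1,1,0,0)$, the limit at $w$ lies in $[2/M,3/M]$ with probability at least $1-\epsilon$. If they are $(0,0,1,1)$, it lies in $[0,1/M]$ with probability at least $1-\epsilon$. The two laws of the trajectory of $w$ are thus at distance at least $1-2\epsilon$.

Now take any two consecutive nodes of the path. They behave as two adjacent honest nodes of $G$ do when all other nodes deviate and simulate the rest of the auxiliary network, including $w$. By privacy, swapping their values changes the law of the trajectory of $w$ by at most $\epsilon$. The four swaps

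$$
(1,1,0,0)\to(1,0,1,0)\to(1,0,0,1)\to(0,1,0,1)\to(0,0,1,1)
$$

give $1-2\epsilon\le4\epsilon$, a contradiction. ∎

## IV. Comparison with Existing Results

The table compares guarantees.

| Approach | Privacy | Effect of deviating nodes | Main requirements |
|---|---|---|---|
| State decomposition [3] | One non-colluding neighbor suffices | Not limited | Connected graph |
| Modular masks [4] | Cluster sums, any coalition | Not limited | Bounded values |
| General unconditional computation [8]–[10] | Coalitions below $M/2$ | Limited to own inputs | Sufficient connectivity |
| Voting [13], [14] | Any coalition | One cheater can force an abort | Complete graph, simultaneous broadcast, discrete inputs |
| Verifiable averaging [11] | Differential privacy | Detected | Discrete logarithm assumption, bulletin board |
| Theorems 1 and 2 | Cluster sums up to $\epsilon$, any coalition with at most $t$ deviating | Limit in $I_B$ with probability at least $1-\epsilon$, no abort | Bounded values, known graph, Assumption 1 |

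As an example, take a 3-connected network with $M=100$ and $t=1$. Two adjacent nodes $j$ and $k$ are honest and share a secret link. The other 98 pool everything they see, and one of them deviates. Under [3] or [4], that node can bias the result at will. The coalition is too large for [8]–[10]. A guarantee that treated all 98 nodes as attackers would confine the result only to an interval of length $0.98$. Theorem 1 confines it to an interval of length $0.01$ containing $\bar x$, except with probability $\epsilon$. By Theorem 2, the coalition learns only $x_j+x_k$, up to distance $\epsilon$.

These gains have a cost. Unlike [3], the protocol needs a known range and a known topology. Unlike [4], its privacy error is positive. Its communication is polynomial but far heavier than a linear iteration, and we have not optimized it.

## V. Conclusions

We considered bounded real values in a known synchronous network with link keys and a fixed set of corrupted nodes. For at least three nodes, average consensus can tolerate $t$ Byzantine nodes and stay statistically private against any number of curious ones exactly when $M\ge3t+1$ and no $2t$ nodes disconnect the graph. This is the condition already required without privacy. It remains open whether the privacy error can be made zero, and whether the cost can be made polylogarithmic in $1/\delta$.
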